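# Output Feedback Control of Inhomogeneous Parabolic PDEs using Lyapunov Kernels of Arbitrarily Small Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far from the diagonal the kernel of a Lyapunov operator must extend in order to certify boundary output feedback. The plants are scalar one-dimensional parabolic PDEs with polynomial coefficients, with Dirichlet actuation and Neumann measurement at one end. We prove that the controller and observer inequalities can always be solved by kernels supported in the band $|x-\xi|\le h$, for any $h>0$. The price is conditioning. Let $\mu$ be the sum of the reaction parameter and the decay margin. For large $\mu$, the least condition number $\kappa$ of a solution satisfies $\log\kappa\asymp\sqrt\mu\,\log(2/h)$, uniformly in $0<h\le1$. Kernels can be omitted exactly when $\mu$ does not exceed the first open-loop eigenvalue. For each $\mu$ in a range which starts there and ends beyond the second eigenvalue, $\kappa\asymp h^{-2}$.

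## I. INTRODUCTION

Parabolic Partial Differential Equations (PDEs) describe a competition between diffusion and reaction. When reaction dominates and the only actuator and sensor are on the boundary, a Lyapunov function must account for the effect of one point on the whole domain. The goal of this article is to determine how nonlocal the operators which define such a function have to be.

Gahlawat and Peet [1] design observer-based boundary controllers by using Sum-of-Squares (SOS) programming to search for two positive operators of the form
$$(\mathcal Sz)(x)=M(x)z(x)+\int_0^1K(x,\xi)z(\xi)\,d\xi. \tag{1}$$
They compare $K=0$ numerically with a semi-separable $K$ supported on the whole square, and conjecture that kernels are necessary. These two cases are the ends of a scale, on which $K(x,\xi)=0$ for $|x-\xi|>h$. One might expect a critical width $h$, set by the wavelength of the unstable modes or by the distance to the actuator. For the class of PDEs in [1] we show the following.

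a) There is no critical width. Every $h>0$ yields an output feedback controller, however unstable the plant (Theorem 1 and Corollary 1).

b) For strongly unstable plants, the logarithm of the least condition number is of order $\sqrt\mu\log(2/h)$, with matching upper and lower bounds (Theorem 2).

c) The width $h=0$ fails as soon as $\mu$ exceeds the first eigenvalue. The least condition number is then of order exactly $h^{-2}$, and this remains true slightly past the second eigenvalue (Theorem 3).

Backstepping [2] and modal designs [3], [4] also produce quadratic Lyapunov functions, but do not restrict the support of the kernel. For the heat equation with interior control, Xiang [5] obtains a condition number $e^{C\sqrt\mu}$ by weighting low and high modes differently; see [6], [7] for recent developments, including boundary control. Our upper bound at $h=1$ is of this known type. For spatially distributed systems, off-diagonal decay of solutions of Lyapunov and Riccati equations is studied in [8], [9]. Banded approximate solutions for stable matrices are computed in [10], and sparse Lyapunov matrices are used to decompose semidefinite programs in [11]. We know of no earlier result on the existence or the cost of exactly banded solutions for unstable PDEs controlled from the boundary.

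Several of our tools are borrowed. These are the use of wave propagation to localize functions of an operator [12], a spectral inequality of Lebeau–Robbiano type [13], and the decomposition of sparse positive matrices [14]. The lower bound uses Bergman spaces with a large parameter, in the spirit of Berezin [15].

Sections II and III fix notation and state the problem. Section IV describes banded operators, and Section V collects inequalities which are proved in the appendix. Section VI constructs the controller. Section VII determines the cost of a narrow band, and Section VIII treats an example.

## II. NOTATION

The inner product and norm of $L_2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $H^k$ denotes the usual Sobolev space. We set
$$\mathcal V=\{e\in H^1(0,1):e(1)=0\},\qquad \mathcal D=\{e\in H^2(0,1):e_x(0)=e(1)=e_x(1)=0\}.$$
The space $\mathcal D$ is dense in $\mathcal V$ for the $H^1$ norm.

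A bounded operator $\mathcal S$ has *bandwidth* $h$ if $\operatorname{supp}\mathcal Sz\subset\operatorname{supp}z+[-h,h]$ for all $z$. Bandwidths add under composition. If $\mathcal S$ is self-adjoint and $0<\epsilon_1\le\epsilon_2$ are the best constants in $\epsilon_1\mathcal I\le\mathcal S\le\epsilon_2\mathcal I$, we call $\mathcal S$ *coercive*, with *condition number* $\epsilon_2/\epsilon_1$.

The letter $C$ denotes a large constant which may change from line to line, and $A\asymp B$ means $B/C\le A\le CB$.

## III. PROBLEM STATEMENT

We consider
$$w_t=(\mathcal A+\lambda)w+f,\qquad w_x(0,t)=0,\qquad w(1,t)=u(t),\qquad y(t)=w_x(1,t), \tag{2}$$
where $\mathcal A=a\partial_x^2+b\partial_x+c$. The coefficients are polynomials and $a>0$ on $[0,1]$. As in [1], the observer is
$$\hat w_t=(\mathcal A+\lambda)\hat w+O_1(x)(\hat w_x(1)-y),\qquad \hat w_x(0)=0,\qquad \hat w(1)=u+O_2(\hat w_x(1)-y). \tag{3}$$
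For a decay margin $\delta>0$, put $\mu=\lambda+\delta$ and $\mathcal L=\mathcal A+\mu$.

**Definition 1.** A *certificate* is a coercive operator $\mathcal S$ on $L_2(0,1)$ such that
$$\langle\mathcal Le,\mathcal Se\rangle\le0\qquad\text{for all }e\in\mathcal D. \tag{4}$$
We write $\kappa(\mu,h)$ for the infimum of the condition numbers of certificates of bandwidth $h$.

The function $\kappa$ is nondecreasing in $\mu$ and nonincreasing in $h$. The definition assumes no polynomial structure or smoothness.

The observer conditions of [1] are designed to enforce (4). The controller conditions are designed to enforce
$$\langle\mathcal L\mathcal Pz,z\rangle\le0\qquad\text{for }z\in H^2\text{ with }(\mathcal Pz)_x(0)=0,\ z(1)=0. \tag{5}$$
To compare the two, define the weight $\sigma=a^{-1}\exp\int_0^xb/a$ and the bounded form on $H^1$
$$\mathfrak a(u,v)=\int_0^1\big[-u_x(av)_x+bu_xv+(c+\mu)uv\big]dx.$$
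For $u\in H^2$ with $u_x(0)=0$, integration by parts gives
$$\langle\mathcal Lu,v\rangle=\mathfrak a(u,v)+a(1)u_x(1)v(1). \tag{6}$$
Since $(a\sigma)_x=b\sigma$, we also have
$$\mathfrak a(u,\sigma v)=\mathfrak a(v,\sigma u)\qquad\text{for }u,v\in H^1. \tag{7}$$

For the operators of [1], $(\mathcal Pz)_x(0)$ equals $M(0)z_x(0)$ plus an $H^1$-continuous functional, and $M(0)>0$. The functions in (5) are therefore dense in $\mathcal V$, so $\mathfrak a(\mathcal Pz,z)\le0$ on $\mathcal V$. By (6) and (7), $\sigma\mathcal P\sigma$ is a certificate with the same bandwidth as $\mathcal P$. Thus lower bounds on $\kappa$ apply to both operators of [1], up to the fixed factor $(\max\sigma/\min\sigma)^2$.

Finally, let $L\ge1$ be such that $a>0$ on $[0,L]$. Let $\mu_1(L)<\mu_2(L)<\cdots$ be the eigenvalues of $-\mathcal A$ on $(0,L)$ with the conditions $e_x(0)=e(L)=0$. We write $\mu_j=\mu_j(1)$ and $n_L(\mu)=\#\{j:\mu_j(L)\le\mu\}$.

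## IV. BANDED POSITIVE OPERATORS ON $L_2(0,1)$

Let $\Pi_h$ be the set of operators (1) in which $M$ is a polynomial and
$$K(x,\xi)=\big(h^2-(x-\xi)^2\big)_+^3\,R(x,\xi)$$
for a symmetric polynomial $R$. These operators are self-adjoint and have bandwidth $h$.

### A. Decomposition

**Lemma 1.** Let $\mathcal S\le\epsilon_2\mathcal I$ be coercive with bandwidth $h\le1/2$. Then $\mathcal S=\sum_i\mathcal S_i$, where $0\le\mathcal S_i\le\epsilon_2\mathcal I$ and $\mathcal S_i$ acts only on $L_2(J_i)$. The $J_i$ are finitely many intervals with $|J_i|\le4h$ and $\sum_i|J_i|\le2$.

*Proof.* Divide $[0,1]$ into $\lfloor1/h\rfloor$ equal cells $I_i$, whose length lies in $[h,2h]$, and put $J_i=I_i\cup I_{i+1}$. With respect to these cells $\mathcal S$ is block tridiagonal. Let $E$ be the inclusion of $L_2(I_1)$ and set
$$\mathcal S_1=\mathcal SE(E^*\mathcal SE)^{-1}E^*\mathcal S.$$
Then $\mathcal S_1\ge0$ acts only on $L_2(J_1)$, and $\mathcal S-\mathcal S_1=0\oplus\mathcal S'$. The Schur complement $\mathcal S'$ is again coercive and block tridiagonal. Repeat until two cells remain. All terms are nonnegative, so each is at most $\mathcal S$. ∎

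### B. Banded Operators which Commute with the Dynamics

Fix $L>1$ with $a>0$ on $[0,L]$, and fix $c_0>\max_{[0,L]}c$. Let $X$ be $L_2(0,L)$ with inner product $(u,v)=\int_0^L\sigma uv$. Functions on $(0,1)$ are extended by zero.

The operator $H=c_0-\mathcal A$, with conditions $e_x(0)=e(L)=0$, is positive and self-adjoint on $X$. It has orthonormal eigenfunctions $\phi_j$ and eigenvalues $\omega_j^2=c_0+\mu_j(L)$. We write $e_j=(e,\phi_j)$. A function vanishing on $(1,L)$ lies in $D(H^{1/2})$ exactly when it lies in $\mathcal V$, and in $D(H)$ exactly when it lies in $\mathcal D$.

With $\ell=\int_0^La^{-1/2}$, the classical Sturm–Liouville asymptotics [16] read
$$\omega_j=\frac{\pi(j-\frac12)}{\ell}+O(j^{-1}),\qquad \phi_j(x)=\pm\sqrt{\frac2\ell}\,(a\sigma^2)^{-1/4}\cos\Big(\omega_j\int_0^xa^{-1/2}\Big)+O(j^{-1}).$$
The eigenvalues are simple, and no eigenfunction vanishes on an interval. Hence, with $J=(\frac{1+L}2,L)$,
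$$\omega_j\le Cj,\qquad|\omega_j^2-\omega_i^2|\ge|j^2-i^2|/C,\qquad\|\phi_j\|_{L_2(J)}\ge1/C. \tag{8}$$

Choose a smooth, even, nonzero function $\vartheta\ge0$ supported in $[-\frac12,\frac12]$, with Fourier transform $\hat\vartheta$. Define
$$g(s)=\int_s^\infty r\hat\vartheta(r)^2dr\Big/\int_0^\infty r\hat\vartheta(r)^2dr.$$
This is an even Schwartz function whose Fourier transform is supported in $[-1,1]$. It is positive and strictly decreasing on $[0,\infty)$, with $g(0)=1$ and $g''(0)<0$. Since $\hat\vartheta>0$ on $[0,1]$,
$$g(s)-g(s')\ge(s'^2-s^2)/C\qquad\text{for }0\le s\le s'\le1. \tag{9}$$

Solutions of $u_{tt}=-Hu$ propagate with speed at most $\bar a=\max_{[0,L]}\sqrt a$. The operator $g(\tau\sqrt H)$ is a superposition of the operators $\cos(t\sqrt H)$ with $|t|\le\tau$. As in [12], it therefore has bandwidth $\bar a\tau$.

## V. PRELIMINARY INEQUALITIES

The two lemmas of this section are proved in the appendix. The first is used for synthesis. Its second part is the spectral inequality.

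**Lemma 2.** There are $\theta_0\in(0,1]$ and $C$, depending only on $a,b,c,L$, such that the following hold for all $n\ge1$.

(i) If $0<\theta\le\theta_0$ and $g_j=g(\theta\omega_j/n)$, then
$$\prod_{i\le n,\ i\ne j}|g_j-g_i|\ge(\theta/C)^{2n}\qquad\text{for }j\le n+1.$$

(ii) If $e\in X$ vanishes on $(1,L)$, then $\sum_je_j^2\le C^n\sum_{j>n}e_j^2$.

The second lemma provides test functions for the lower bound. In this lemma and in the proof of Theorem 2, we map $[0,1]$ affinely onto $[-1,1]$ and keep the names $a,b,c$ for the new coefficients.

Let $\nu$ be a positive even integer, and put $\beta_j=\binom{\nu+j-1}{j}$ and $s_j=(j+1)/\nu$ for $j\ge0$. For a center $p\in(-1,1)$ define
$$\zeta_p(x)=\frac{x-p}{1-px},\qquad E_p=(1-x^2)^\nu(1-\zeta_p^2)^{\nu/2},\qquad\psi_j^p=\sqrt{\beta_j}\,E_p\,\zeta_p^{\,j}.$$
We have $\sum_j\beta_jt^j=(1-t)^{-\nu}$, and the ratio $(1-x^2)(1-\xi^2)/(1-x\xi)^2$ is invariant under $\zeta_p$. Hence the kernel
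$$Z(x,\xi)=\sum_j\psi_j^p(x)\psi_j^p(\xi)=\frac{[(1-x^2)(1-\xi^2)]^{3\nu/2}}{(1-x\xi)^\nu}$$
does not depend on $p$. Let $W=\frac12(\mathcal L_xZ+\mathcal L_\xi Z)$. We use the same letters for the corresponding integral operators.

The lemma says that $W$ dominates a multiple of $Z$, up to terms which vanish to high order at a point of our choice.

**Lemma 3.** There are $m>0$, $\gamma_0\in(0,\frac12)$, $C$ and $\nu_0$, depending only on $a,b,c$, with the following property. Let $\nu\ge\nu_0$, $\mu=\nu^2$ and $N=\lfloor\gamma_0\nu\rfloor$. Then
$$\sum_j\psi_j^0(x)^2=(1-x^2)^{2\nu},\qquad\sum_j(\mathcal L\psi_j^0)(x)^2\le C\nu^4(1-x^2)^{2\nu-4}. \tag{10}$$
Moreover, for every $p\in(-1,1)$ and every $v\in L_2$ with compact support in $(-1,1)$,
$$\langle v,Wv\rangle\ge\frac{\nu^2}{(1-p^2)^2}\Big[m\langle v,Zv\rangle-C\sum_{j\ge N}(1+s_j)^8\langle v,\psi_j^p\rangle^2\Big]. \tag{11}$$

## VI. OUTPUT FEEDBACK CONTROLLER SYNTHESIS

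### A. Design of the Lyapunov Operators

We extend the state by zero past the actuator and remove the unstable modes of the longer interval with a banded filter.

**Theorem 1.** Fix $L>1$ with $a>0$ on $[0,L]$. There is $C=C(a,b,c,L)$ with the following property. For all $\mu\in\mathbb R$ and $h\in(0,1]$ there are coercive $\mathcal S,\mathcal P\in\Pi_h$, with condition numbers at most
$$C\,(C/h)^{2n_L(\mu)},$$
and there is $\epsilon>0$, such that
$$\mathfrak a(v,\mathcal Sv)\le-\epsilon\|v\|_{H^1}^2,\qquad\mathfrak a(\mathcal Pv,v)\le-\epsilon\|v\|_{H^1}^2\qquad\text{for all }v\in\mathcal V. \tag{12}$$
In particular, $\mathcal S$ is a certificate and $\mathcal P$ satisfies (5).

For fixed $\mu$ we have $n_L(\mu)=n_1(\mu)$ when $L$ is close to $1$. The exponent is then twice the number of open-loop modes which do not decay faster than $e^{-\delta t}$.

*Proof.* Put $n=n_L(\mu)$ and $\theta=\min\{\theta_0,h/(2\bar a)\}$. If $n=0$, let $F=\mathcal I$. Otherwise let
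$$F=\prod_{j=1}^n\big(g_j-g(\theta\sqrt H/n)\big),\qquad g_j=g(\theta\omega_j/n).$$
The operator $F$ has bandwidth $h/2$, and $F\phi_i=F_i\phi_i$. By the monotonicity of $g$ and Lemma 2(i),
$$F_i=0\quad(i\le n),\qquad(\theta/C)^{2n}\le F_i\le1\quad(i>n).$$

Define $\mathcal Se=\sigma\,(Fe)|_{(0,1)}$. Then $\langle e,\mathcal Se\rangle=\sum_{i>n}F_ie_i^2$. By Lemma 2(ii), $\mathcal S$ is coercive with condition number at most $C(C/h)^{2n}$.

For $e\in\mathcal D$, the extension of $e$ lies in $D(H)$ and $\mathcal Le$ vanishes on $(1,L)$. Hence
$$\mathfrak a(e,\mathcal Se)=(\mathcal Le,Fe)=\sum_{i>n}(\mu-\mu_i(L))F_ie_i^2\le-\epsilon'\sum_{i>n}\omega_i^2e_i^2$$
for some $\epsilon'>0$. By Lemma 2(ii), the last sum dominates a positive multiple of $\sum_i\omega_i^2e_i^2\asymp\|e\|_{H^1}^2$.

Since $g$ is a Schwartz function, $F_i$ tends to $F_\infty=\prod_{j\le n}g_j$ faster than any power of $i^{-1}$. Each $C^k$ norm of $\phi_i$ grows polynomially in $i$. Thus $\mathcal S$ has the form (1) with the smooth data
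$$M=F_\infty\sigma,\qquad K(x,\xi)=\sigma(x)\sigma(\xi)\sum_i(F_i-F_\infty)\phi_i(x)\phi_i(\xi).$$
In particular $\mathcal S$ is bounded on $H^1$, and the first inequality in (12) follows by density. By (7), the operator $\mathcal P=\sigma^{-1}\mathcal S\sigma^{-1}$ satisfies the second.

It remains to pass to $\Pi_h$. The kernels of $\mathcal S$ and $\mathcal P$ vanish for $|x-\xi|>h/2$, so each is $(h^2-(x-\xi)^2)_+^3$ times a smooth symmetric function. Approximate these functions in $C^1$ by symmetric polynomials, and the multipliers by polynomials. The operators change by arbitrarily little in the operator norms of $L_2$ and $H^1$. Hence (12) persists with a smaller $\epsilon$, and the condition numbers at most double. ∎

### B. Output Feedback Based Control

The gains are now obtained by the boundary cancellation and coupling argument of [1]. As there, we work with classical solutions. The gains involve $\mathcal S^{-1}$ and $\mathcal P^{-1}$, which need not be banded.

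Writing $v=(v-v(1))+v(1)$ and using (12) and Young's inequality, we find $\beta>0$ such that
$$\mathfrak a(v,\mathcal Sv)\le\beta v(1)^2,\qquad\mathfrak a(\mathcal Pv,v)\le\beta v(1)^2\qquad\text{for all }v\in H^1. \tag{13}$$

**Corollary 1.** Let $M_S,K_S$ and $M_P,K_P$ be the multipliers and kernels of the operators in Theorem 1. Set
$$O_1=-a(1)\mathcal S^{-1}K_S(1,\cdot),\qquad O_2=-\frac{a(1)M_S(1)}{2\beta},\qquad Z_1=-\frac{a(1)M_P(1)}{2\beta},$$
and apply the control
$$u=Z_1\hat w_x(1)+\langle K_P(1,\cdot),\mathcal P^{-1}\hat w\rangle.$$
Then classical solutions of (2)–(3) decay exponentially in $L_2$ when $f=0$. For zero initial conditions, the $L_2$-gain from $f$ to $w$ is finite.

*Proof.* Constants in this proof may depend on the design. Let $e=\hat w-w$, $\eta=e_x(1)$ and $V_e=\langle e,\mathcal Se\rangle$. Then $e(1)=O_2\eta$. By (6), (13) and the choice of $O_1$,
$$\tfrac12\dot V_e+\delta V_e\le\beta e(1)^2+a(1)M_S(1)e(1)\eta-\langle f,\mathcal Se\rangle=-\beta O_2^2\eta^2-\langle f,\mathcal Se\rangle.$$

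Let $z=\mathcal P^{-1}\hat w$, which lies in $H^1$, and let $V_o=\langle z,\mathcal Pz\rangle$. The boundary condition in (3) becomes $M_P(1)z(1)=Z_1\hat w_x(1)+O_2\eta$. Therefore
$$\begin{aligned}\tfrac12\dot V_o+\delta V_o&=\mathfrak a(\mathcal Pz,z)+a(1)\hat w_x(1)z(1)+\eta\langle O_1,z\rangle\\&\le-\beta z(1)^2+C|\eta|\big(|z(1)|+\|z\|\big)\le\tfrac\delta2V_o+C\eta^2.\end{aligned}$$
For large $A$, the function $V=V_o+AV_e$ satisfies $\dot V\le-\delta V+C\|f\|^2$. Both claims follow by integration. ∎

## VII. THE COST OF A NARROW BAND

### A. Strongly Unstable Plants

We now show that, for large $\mu$, no certificate improves on Theorem 1 by more than a constant factor in the exponent.

**Theorem 2.** There are $C$ and $\mu_0$, depending only on $a,b,c$, such that for all $\mu\ge\mu_0$ and $h\in(0,1]$,
$$C^{-1}\sqrt\mu\,\log(2/h)\le\log\kappa(\mu,h)\le C\sqrt\mu\,\log(2/h).$$

*Proof.* The upper bound follows from Theorem 1, since $n_L(\mu)\le C\sqrt\mu$.

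For the lower bound we work on $[-1,1]$. By monotonicity we may assume that $\mu=\nu^2$ with $\nu$ even and large. Let $\mathcal S$ be a certificate of bandwidth $h$ in the original variable, with bounds $\epsilon_1,\epsilon_2$. By (10), $Z$ and $W$ are trace class. Each $\psi_j^0$ lies in $\mathcal D$, so
$$\operatorname{tr}(\mathcal SW)=\sum_j\langle\mathcal L\psi_j^0,\mathcal S\psi_j^0\rangle\le0,\qquad\operatorname{tr}(\mathcal SZ)\ge\epsilon_1\int_{-1}^1(1-x^2)^{2\nu}dx\ge\frac{\epsilon_1}{2\nu}. \tag{14}$$

*Step 1: a bound independent of $h$.* Let $\mathrm B$ be the Beta function. For $j\ge1$ we have $\beta_j=1/(j\mathrm B(j,\nu))$, and so
$$\|\psi_j^0\|^2=\beta_j\mathrm B(j+\tfrac12,3\nu+1)\le\frac{\mathrm B(j,3\nu)}{\mathrm B(j,\nu)}=\prod_{l=\nu}^{3\nu-1}\frac l{l+j}\le\Big(1+\frac j{3\nu}\Big)^{-2\nu}.$$
Since $N\ge\gamma_0\nu/2$, it follows that
$$\sum_{j\ge N}(1+s_j)^8\|\psi_j^0\|^2\le C\nu e^{-\nu/C}.$$
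Thus (11) with $p=0$ extends by density to all $v\in L_2$. Taking its trace against $\mathcal S$ and using (14), we obtain for large $\nu$
$$\log(\epsilon_2/\epsilon_1)\ge\nu/C. \tag{15}$$

*Step 2: the dependence on $h$.* Let $h\le1/2$ and apply Lemma 1. After rescaling, $|J_i|\le8h$ and $\sum_i|J_i|\le4$. We claim that for every $i$,
$$\operatorname{tr}(\mathcal S_iW)\ge m\operatorname{tr}(\mathcal S_iZ)-\epsilon_2|J_i|\,C^\nu h^{2N}. \tag{16}$$
Let $p$ be the midpoint of $J_i$, and let $d=1-p^2$.

Suppose first that $d\ge32h$. Then the closure of $J_i$ lies in $(-1,1)$. On $J_i$ we have $1-px\ge d/2$, and hence
$$|\zeta_p|\le\frac{8h}d\le\frac14,\qquad E_p=d^\nu\frac{(1-\zeta_p^2)^{3\nu/2}}{(1+p\zeta_p)^{2\nu}}\le(2d)^\nu.$$
Also $\beta_j\le2^{\nu+j}$, and $(1+s_j)^8\le2^{j+1}$ for $\nu\ge12$. Therefore, on $J_i$,
$$\sum_{j\ge N}(1+s_j)^8(\psi_j^p)^2\le2\cdot8^\nu d^{2\nu}\sum_{j\ge N}\Big(\frac{16h}d\Big)^{2j}\le C^\nu d^2h^{2N},$$
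where we used $N\le\nu-1$. Restrict (11) to $L_2(J_i)$ and take its trace against $\mathcal S_i$. Since $\nu^2/d^2\ge1$, this gives (16).

Suppose next that $d<32h$. Then $1-x^2\le\min\{1,40h\}$ on $J_i$. By (10) and the Cauchy–Schwarz inequality,
$$|\operatorname{tr}(\mathcal S_iW)|+\operatorname{tr}(\mathcal S_iZ)\le C\nu^2\epsilon_2|J_i|(40h)^{2N},$$
which again gives (16).

Summing (16) and using (14), we find $m\epsilon_1/(2\nu)\le4\epsilon_2C^\nu h^{2N}$. Hence
$$\log(\epsilon_2/\epsilon_1)\ge\gamma_0\nu\log(1/h)-C\nu. \tag{17}$$
After enlarging $C$, this also holds for $1/2<h\le1$. Adding a large multiple of (15) to (17) completes the proof. ∎

### B. The First Unstable Modes

For small numbers of unstable modes we can identify the exponent exactly.

**Theorem 3.**

(i) If $\mu>\mu_1$, there is $C$ such that $\kappa(\mu,h)\ge h^{-2}/C$ for all $h\in(0,1]$. A certificate with $K=0$ exists if and only if $\mu\le\mu_1$.

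(ii) There is $\mu_*>\mu_2$ such that, for each fixed $\mu\in(\mu_1,\mu_*]$, we have $\kappa(\mu,h)\asymp h^{-2}$ on $(0,1]$.

In particular, the exponent $2n_1(\mu)$ obtained from Theorem 1 is optimal for $\mu_1<\mu<\mu_2$, but not for $\mu_2\le\mu\le\mu_*$.

*Proof.* Constants here may depend on $\mu$. Let $\varphi_j$ be the eigenfunctions of $-\mathcal A$ on $(0,1)$, with $\varphi_1>0$ on $[0,1)$.

(i) We first construct $z\in\mathcal D$ with $z>0$ on $[0,1)$ and $\mathcal Lz>0$ on $[0,1]$. For large $\Lambda$, put
$$z=\varphi_1-\frac{|\varphi_1'(1)|}{\Lambda\tanh\Lambda}\Big(1-\frac{\cosh\Lambda x}{\cosh\Lambda}\Big)\in\mathcal D.$$
Let $t=\Lambda(1-x)$. We have $\varphi_1\ge(1-x)/C$ and $e^{-t}\le\cosh\Lambda x/\cosh\Lambda\le1$. Thus, with $C$ independent of $\Lambda$,
$$\Lambda\,\mathcal Lz\ge\frac{t+\Lambda^2e^{-t}}C-C,\qquad\Lambda z\ge\frac tC-C,\qquad z_{xx}\ge\frac{\Lambda e^{-t}}C-C.$$
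For large $\Lambda$, the first inequality gives $\mathcal Lz>0$. The second gives $z>0$ for $t>C^2$. The third, together with $z(1)=z_x(1)=0$, gives $z>0$ for $0<t\le C^2$. Fix such a $\Lambda$.

The function $\rho=z/\mathcal Lz$ is smooth, is positive on $[0,1)$, and has a zero of order exactly two at $1$. Hence $\sqrt\rho$ is Lipschitz.

Let $\mathcal S$ be a certificate of bandwidth $h\le1/2$, decomposed as in Lemma 1. Put $\rho_i=\max_{J_i}\rho$ and $\Delta_i=z-\rho_i\mathcal Lz$. Then $|\Delta_i|\le Ch\sqrt{\rho_i}$ on $J_i$, and so
$$\langle\mathcal Lz,\mathcal S_iz\rangle=\frac{\langle z-\Delta_i,\mathcal S_iz\rangle}{\rho_i}\ge\frac{\langle z,\mathcal S_iz\rangle-\langle\Delta_i,\mathcal S_i\Delta_i\rangle}{2\rho_i}\ge\frac{\langle z,\mathcal S_iz\rangle}C-C\epsilon_2h^2|J_i|.$$
Summing and using (4) gives $\epsilon_1\|z\|^2\le C\epsilon_2h^2$. For $h>1/2$ the bound follows from $\kappa\ge1$.

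A multiplier has every bandwidth, so no multiplier is a certificate when $\mu>\mu_1$. When $\mu\le\mu_1$, multiplication by $\sigma$ is a certificate.

(ii) By (i) and monotonicity, it suffices to prove $\kappa(\mu_*,h)\le Ch^{-2}$. We first find a differential operator with the required sign properties, and then replace it by a banded one.

For a polynomial $q$ and $t>0$, consider the quadratic forms
$$\begin{aligned}Q_1(e)&=\int_0^1\sigma\big[ae_x^2+(tq-c-\mu_1)e^2\big]dx&&\text{on }\mathcal V,\\ Q_2(e)&=\big((\mathcal A+\mu)e,(\mathcal A+\mu_1-tq)e\big)&&\text{on }\mathcal D.\end{aligned}$$
At $t=0$ and $\mu=\mu_2$, expansion in the $\varphi_j$ shows that both forms are nonnegative. They are coercive modulo their null spaces, in the $H^1$ and $H^2$ norms respectively. These null spaces are spanned respectively by $\varphi_1$ and by
$$e_*=\varphi_1-\frac{\varphi_1'(1)}{\varphi_2'(1)}\varphi_2.$$
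On these two vectors, the coefficients of $t$ are $(q\varphi_1,\varphi_1)$ and $-(\mu_2-\mu_1)(q\varphi_1,e_*)$. Since $\varphi_1^2$ and $\varphi_1e_*$ are linearly independent, we can choose $q$ so that both coefficients are positive. Both forms are then coercive for small $t>0$. Fix such a $t$, and then fix $\mu=\mu_*>\mu_2$ so close to $\mu_2$ that $Q_2$ remains coercive.

On $X$ define, for $0<\tau\le1$,
$$F_\tau=m_\tau(\sqrt H)+tq,\qquad m_\tau(\omega)=\frac{2(1-g(\tau\omega))}{|g''(0)|\tau^2}-c_0-\mu_1.$$
This operator has bandwidth $\bar a\tau$ and norm at most $C\tau^{-2}$. The function $m_\tau$ is increasing in $\omega\ge0$ and tends to $\omega^2-c_0-\mu_1$ as $\tau\to0$. We claim that for all small $\tau$,
$$(e,F_\tau e)\ge\|e\|^2/C\ \text{ on }L_2(0,1),\qquad-(\mathcal Le,F_\tau e)\ge0\ \text{ on }\mathcal D. \tag{18}$$

Each left-hand side has the form $\sum_j\alpha_j(\tau)w_je_j^2+R(e)$, where $R$ is independent of $\tau$ and continuous for the norm $(\sum_jw_je_j^2)^{1/2}$. In the two cases, respectively,
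$$\begin{aligned}&w_j=1,&&\alpha_j=m_\tau(\omega_j),&&R(e)=t(e,qe),\\&w_j=\omega_j^2,&&\alpha_j=\Big(1-\frac{c_0+\mu_*}{\omega_j^2}\Big)m_\tau(\omega_j),&&R(e)=-t\,\mathfrak a(e,\sigma qe).\end{aligned}$$
In both cases each $\alpha_j(\tau)$ converges as $\tau\to0$, and
$$\lim_{k\to\infty}\ \liminf_{\tau\to0}\ \inf_{j\ge k}\alpha_j(\tau)=\infty.$$

If (18) fails, there are $\tau\to0$ and unit vectors $e^\tau$ along which one of the two forms has upper limit at most zero. By the last display, the tails of $e^\tau$ are uniformly small. A subsequence therefore converges to a unit vector $e$ which vanishes on $(1,L)$. Fatou's lemma gives $e\in D(H^{1/2})$ and $Q_1(e)\le0$ in the first case. It gives $e\in D(H)$ and $Q_2(e)\le0$ in the second. Either conclusion contradicts coercivity.

Thus (18) holds for $\tau\le\tau_0$, say. With $\tau=\min\{\tau_0,h/\bar a\}$, the operator $\mathcal Se=\sigma(F_\tau e)|_{(0,1)}$ is a certificate of bandwidth $h$ with condition number at most $Ch^{-2}$. ∎

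## VIII. EXAMPLE

Consider $w_t=w_{xx}+\lambda w+f$, the first example of [1], for which $\mu_j=(j-\frac12)^2\pi^2$. Our results give the following.

| Range of $\mu=\lambda+\delta$ | Least condition number at bandwidth $h$ |
|---|---|
| $\mu\le\pi^2/4$ | $\kappa=1$, attained with $K=0$ |
| $\pi^2/4<\mu\le\mu_*$, where $\mu_*>9\pi^2/4\approx22.2$ | $\kappa\asymp h^{-2}$ for each fixed $\mu$ |
| $\mu\ge\mu_0$ | $\log\kappa\asymp\sqrt\mu\log(2/h)$, uniformly |

All values of $\lambda$ in [1, Table I] lie in the second range. The kernel-free values in [1, Table III] exceed $\pi^2/4$, so by Theorem 3(i) they cannot be valid for the boundary conditions in (2).

The experiments in [1] also fix the bounds $\epsilon_1$ and $\epsilon_2$. By Theorem 2, any fixed bound on the condition number limits the attainable $\lambda$, whatever the polynomial degree.

## IX. CONCLUSIONS

For the unstable scalar parabolic PDEs considered here, the synthesis inequalities require a kernel, but the kernel can be confined to an arbitrarily thin neighborhood of the diagonal. What limits a narrow kernel is its condition number, whose logarithm is of order $\sqrt\mu\log(2/h)$ for large $\mu$. We have found the exact power of $h$ only for $\mu\le\mu_*$. Determining this power for larger $\mu$, and the sharp constants in Theorem 2, remains open.

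## APPENDIX

*Proof of Lemma 2.* (i) By (8), we can choose $\theta_0\le1$ with $\theta_0\omega_{n+1}\le n$ for all $n\ge1$. By (8) and (9),
$$|g_j-g_i|\ge\frac{\theta^2}{Cn^2}\,i\,|j-i|\qquad\text{for }i,j\le n+1.$$
Over $i\le n$ with $i\ne j$, we have $\prod i\ge(n-1)!$ and $\prod|j-i|\ge2^{-n}(n-1)!$. The claim follows from $(n-1)!\ge(n/(2\mathrm e))^n$.

(ii) Take $\theta=\min\{\theta_0,(L-1)/(2\bar a)\}$, and for $j\le n$ put
$$T_j=\prod_{i\le n,\ i\ne j}\frac{g(\theta\sqrt H/n)-g_i}{g_j-g_i}.$$
This operator has bandwidth $(L-1)/2$. By (i), its norm is at most $C^n$. Let $r=\sum_{i>n}e_i\phi_i$. Then $T_je=e_j\phi_j+T_jr$, and $T_je$ vanishes on $J=(\frac{1+L}2,L)$. By (8), $|e_j|\le C^n\|r\|_X$. Squaring and summing over $j\le n$ proves the claim. ∎

*Proof of Lemma 3.* Assume $\nu\ge12$. Let $\mathcal B$ be the space of holomorphic functions on the unit disc with finite norm
$$\|k\|_{\mathcal B}^2=\frac{\nu-1}\pi\int_{|\zeta|<1}|k(\zeta)|^2(1-|\zeta|^2)^{\nu-2}dA.$$
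The functions $\sqrt{\beta_j}\,\zeta^j$ form an orthonormal basis. We write $k_j$ for the coordinates of $k$ in this basis.

*Conjugating the operator.* Fix $p$, and put $d=1-p^2$ and $q=(1+p\zeta)^2$. In the variable $\zeta=\zeta_p(x)$ we have
$$x=\frac{p+\zeta}{1+p\zeta},\qquad\frac{d\zeta}{dx}=\frac qd,\qquad E_p=d^\nu(1-\zeta^2)^{3\nu/2}(1+p\zeta)^{-2\nu}.$$
Hence $\partial_x(E_pk)=(\nu/d)E_p\,Dk$, where
$$D=\frac q\nu\partial_\zeta+\chi,\qquad\chi=-2p(1+p\zeta)-\frac{3\zeta q}{1-\zeta^2}.$$
Since $\mu=\nu^2$,
$$\mathcal L(E_pk)=\frac{\nu^2}{d^2}E_p\Big[aD^2+\frac d\nu bD+\frac{d^2}{\nu^2}c+d^2\Big]k=\frac{\nu^2}{d^2}E_p\,(m_p+R_p)k. \tag{19}$$
The second equality defines $R_p$, with the constant
$$m_p=4p^2a(p)+(1-p^2)^2.$$
Choose $m>0$ such that $m_p\ge4m$ for all $p\in[-1,1]$.

*Estimating the remainder.* The map $\zeta\mapsto x$ preserves the unit disc, where the polynomials $a,b,c$ are bounded and Lipschitz. Uniformly in $p$,
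$$|x-p|\le2|\zeta|,\qquad|\chi+2p|\le\frac{C|\zeta|}{1-|\zeta|^2},\qquad|\chi'|\le\frac C{(1-|\zeta|^2)^2}.$$
Moreover,
$$D^2k=\frac{q^2}{\nu^2}k''+\frac1\nu\Big(\frac{qq'}\nu+2q\chi\Big)k'+\Big(\chi^2+\frac{q\chi'}\nu\Big)k.$$
Thus $R_pk$ is holomorphic on the disc and
$$|R_pk|\le\frac C{(1-|\zeta|^2)^2}\Big[\Big(|\zeta|+\frac1\nu\Big)|k|+\frac{|k'|}\nu+\frac{|k''|}{\nu^2}\Big]. \tag{20}$$

The weights on the right are radial, so monomials remain orthogonal in each term after squaring and integrating. With $I_{j,i}=\mathrm B(i+1,\nu-5)/\mathrm B(j+1,\nu-1)$, we obtain
$$\|R_pk\|_{\mathcal B}^2\le C\sum_j|k_j|^2\Big[I_{j,j+1}+\frac{I_{j,j}}{\nu^2}+\frac{j^2}{\nu^2}I_{j,j-1}+\frac{j^2(j-1)^2}{\nu^4}I_{j,j-2}\Big],$$
where terms with a negative index are omitted. The recursion for the Beta function gives
$$I_{j,j}=\prod_{l=2}^5\Big(1+\frac{j+1}{\nu-l}\Big)\le(1+2s_j)^4,\qquad\frac{I_{j,i+1}}{I_{j,i}}=\frac{i+1}{i+\nu-4}.$$
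The four terms in brackets are therefore at most $I_{j,j}$ times $2s_j$, $s_j$, $s_j(1+s_j)$ and $s_j^2(1+s_j)^2$, respectively. Consequently
$$\|R_pk\|_{\mathcal B}^2\le C_1\sum_js_j(1+s_j)^7|k_j|^2, \tag{21}$$
with $C_1$ independent of $p$ and $\nu$.

*Proof of (10).* The first identity is the value of $Z(x,x)$. The series for $Z$ converges locally uniformly with all derivatives. Hence $\sum_j(\mathcal L\psi_j^p)(x)^2$ equals $(\mathcal L_x\mathcal L_\xi Z)(x,x)$ and does not depend on $p$. Evaluate it with $p=x$, so that $\zeta=0$. Only $j\le2$ contribute. By (19), (20) and $\beta_j\le\nu^j$, each of these terms is at most $C\nu^4d^{2\nu-4}$.

*Proof of (11).* Put $k_j=\langle v,\psi_j^p\rangle$. Since $v$ has compact support, these numbers decay geometrically. They define $k\in\mathcal B$ with $R_pk\in\mathcal B$. We have
$$Zv=E_pk,\qquad\langle v,Zv\rangle=\|k\|_{\mathcal B}^2,\qquad\langle v,E_p\tilde k\rangle=\langle\tilde k,k\rangle_{\mathcal B}\quad\text{for all }\tilde k\in\mathcal B.$$
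Since $\langle v,Wv\rangle=\langle v,\mathcal LZv\rangle$, equation (19) and Young's inequality give
$$\frac{d^2}{\nu^2}\langle v,Wv\rangle=\langle(m_p+R_p)k,k\rangle_{\mathcal B}\ge2m\|k\|_{\mathcal B}^2-\frac{\|R_pk\|_{\mathcal B}^2}{8m}.$$
Choose $\gamma_0\in(0,\frac12)$ with $C_1\gamma_0(1+\gamma_0)^7\le8m^2$. For $j<N$ we have $s_j\le\gamma_0$, so these terms of (21) reduce the right-hand side by at most $m\|k\|_{\mathcal B}^2$. The terms with $j\ge N$ give the sum in (11). ∎
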